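# THE HESSIAN OF THE QUANTITY OF INTEREST IN PDE-CONSTRAINED OPTIMIZATION WITH MOVING ACTIVE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second derivatives, with respect to a parameter, of a functional evaluated at the solution of a PDE-constrained problem with box constraints on the control. Griesse and Vexler obtained them under strict complementarity and for active sets that do not depend on the parameter. We drop these two conditions and keep their smoothness, coercivity and compactness hypotheses. This already yields a directional expansion with an explicit correction term. Under an additional smoothing property, and for parameters in a Hilbert space, the quantity of interest is locally a difference of convex functions. The main result concerns finitely many parameters, controls on a domain in $\mathbb R^n$, and sufficiently regular data. With no hypothesis on the active sets, the Hessian at almost every nearby parameter is the Griesse–Vexler expression plus a surface integral over the boundary of the active set. Under a nondegeneracy condition, which admits changes of topology if $n\ge3$, the quantity of interest is of class $C^2$. The surface integral requires no further linear-quadratic solves.

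**Key words.** sensitivity analysis, quantity of interest, control constraints, active set, delta-convex function

**AMS subject classifications.** 49K40, 49J52, 90C31

## 1. Introduction.

This paper is concerned with the dependence of an output functional $i(p)$, the quantity of interest, on a parameter $p$ in a control-constrained optimization problem. Griesse and Vexler [8] showed that its gradient can be obtained from one linear-quadratic problem, and its Hessian from $1+\dim\mathcal P$ such problems, where $\mathcal P$ is the parameter space. Their Hessian formula [8, Theorem 3.21] requires strict complementarity and the same active sets for all nearby parameters. They point out that this is hard to ensure for infinite-dimensional controls, and that a moving active set can destroy second order differentiability of the control in $L^2$.

We show that the quantity of interest behaves better than the control. Let $d$ be the function whose projection onto $[b_-,b_+]$ is the optimal control, let $Wh$ be its sensitivity in the direction $h$, and let $\psi$ solve the dual problem. Our formula is

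$$
i''(p)(h,h)=H(h,h)+\int_{\Gamma_-}\frac{\psi\,(Wh)^2}{|\nabla(d-b_-)|}\,d\mathcal H^{n-1}-\int_{\Gamma_+}\frac{\psi\,(Wh)^2}{|\nabla(d-b_+)|}\,d\mathcal H^{n-1}.\tag{1.1}
$$

Here $H$ is the expression from [8], and $\Gamma_\pm=\{d=b_\pm,\ \nabla(d-b_\pm)\ne0\}$.

All results assume smooth data, a coercive reduced Hessian and a compactness property, as in [8]. For (1.1) we also need controls on a Lipschitz domain in $\mathbb R^n$, smoothing into $C^1$, and an output functional with a continuous gradient.

The main result, Theorem 3.9, proves (1.1) for almost every $p$ near the reference parameter. It assumes that $\dim\mathcal P<\infty$ and that $d-b_\pm$ is of class $C^n$, with Lipschitz dependence on $p$ in $C^{n-1}$. Nothing is assumed about the active sets. Theorem 3.10 shows that $i$ is $C^2$, for any parameter space, if $d-b_\pm$ has Hessian rank at least three at its critical zeros and mild conditions hold at the boundary of the domain. Rank two does not suffice.

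Two further results hold for general $L^2$ control spaces. Theorem 3.2 gives a directional expansion under the basic hypotheses alone. Theorem 3.4 shows that $i$ is locally a difference of convex functions if $\mathcal P$ is a Hilbert space and a weighted $L^\infty$ smoothing property holds.

We briefly review related work. First order directional differentiability of solutions is well understood [3, 8, 9]. For ordinary differential equations with finitely many nontangential junctions, the junction times can be treated as unknowns [10]. The projected linear prediction in Theorem 3.2 was studied as an update strategy in [7]. Level set integrals appear as curvature terms in second order optimality conditions, under structural hypotheses on the level set [2, 4].

The closest work is by D. and G. Wachsmuth [12]. They differentiate the signum function at functions whose gradient does not vanish on their zero set. Lemma 3.6 is a variant of their results, and the transversal case of Theorem 3.10 is essentially an application of that calculus. What is new in Theorems 3.9 and 3.10 is the treatment of level sets with critical points.

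Differences of convex functions were studied by Veselý and Zajíček [11]. Their inverse mapping theorem is finite-dimensional and does not extend to all Banach spaces [5]. We argue directly, borrowing their technique of mixing finitely many such functions. Lemma 3.7 is a parametric statement of weak Sard type (compare [1]), proved by a variant of the classical Morse–Sard argument.

**Problem setting.** Let $\mathcal Q=L^2(\omega)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and let $\mathcal P$ be a normed space. Given $\alpha>0$ and $\bar q,b_\pm\in\mathcal Q$ with $b_-\le b_+$, we consider

$$
\min\ J(u,p)+\frac\alpha2\|q-\bar q\|^2\quad\text{subject to}\quad a(u,q,p)(\phi)=f(\phi)\ \ \forall\phi\in\mathcal V,\qquad b_-\le q\le b_+ .
$$

For a branch $(U(p),Q(p))$ of local solutions and an output functional $I$, we set $i(p)=I(U(p),Q(p),p)$.

Section 2 reduces the optimality system to a projection equation. Section 3 contains the sensitivity results. In section 4 we verify the hypotheses for elliptic problems and show that several conclusions are sharp.

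## 2. Optimality system.

Let $u=S(q,p)$ be the local solution operator of the state equation, and put

$$
G(q,p)=\bar q-\alpha^{-1}\nabla_q\big[J(S(q,p),p)\big],\qquad \Phi(q,p)=I(S(q,p),q,p).
$$

Let $\Pi$ be the pointwise projection onto $[b_-,b_+]$. The first order conditions read $q=\Pi G(q,p)$. The operator $G_q$ is self-adjoint, and $\alpha(\mathrm{id}-G_q)$ is the reduced Hessian. The following is assumed throughout.

**Assumption 2.1.**

1. $G$ and $\Phi$ are $C^2$ near $(q_0,p_0)\in\mathcal Q\times\mathcal P$, and $q_0=\Pi G(q_0,p_0)$.
2. $G_q(q_0,p_0)$ is compact and $\mathrm{id}-G_q(q_0,p_0)$ is coercive on $\mathcal Q$.

The hypotheses of [8, Theorem 3.12] imply this. Smoothness follows from the implicit function theorem, and coercivity is the second order sufficient condition. Moreover, $G=\bar q+\alpha^{-1}a'_q(u,q,p)(\cdot,z)$ with the adjoint state $z$. Hence $G_q$ is a sum of three operators that are compact by [8, Assumption 3.10].

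On a product of small balls, $\mathrm{id}-G_q\ge\gamma>0$, and the first two derivatives of $G$ and $\Phi$ are bounded. The reduced cost is strongly convex there, so its feasible minimizer $Q(p)$ is Lipschitz in $p$. Thus on an open ball $\mathcal N$ about $p_0$ we have Lipschitz maps with

$$
Q(p)=\Pi D(p),\qquad D(p)=G(Q(p),p),\qquad i(p)=\Phi(Q(p),p).
$$

We shrink $\mathcal N$ when necessary. For fixed $p$ we write $q=Q(p)$, $d=D(p)$, $K=K_p=G_q(q,p)$ and $\nabla\Phi=\nabla_q\Phi(q,p)$. All derivatives of $G$ and $\Phi$ are evaluated at $(q,p)$.

**Lemma 2.2.** *Let $p\in\mathcal N$, and let $T$ be the projection onto a nonempty closed convex subset of $\mathcal Q$. Then $e=KTe+v$ has a unique solution, which is Lipschitz in $v$ with constant $1+\|K\|/\gamma$.*

*Proof.* The equation holds if and only if $e=Ky+v$, where $y$ minimizes $\frac12(y-Ky,y)-(v,y)$ over the set. This minimizer is unique and is Lipschitz in $v$ with constant $1/\gamma$. ∎

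The directional derivative $\Pi_1=\Pi'(d;\cdot)$ is, at each point of $\omega$, the projection onto one of $\{0\}$, $\mathbb R$, $\pm[0,\infty)$. We recall the first order result.

**Lemma 2.3.** *For $p\in\mathcal N$ and $h\in\mathcal P$, let $d_1=K\Pi_1d_1+G_ph$ and $q_1=\Pi_1d_1$. Then, as $t\downarrow0$,*

$$
D(p+th)=d+td_1+o(t),\qquad Q(p+th)=q+tq_1+o(t).
$$

*Proof.* Dominated convergence gives $\Pi(d+td_1)=q+tq_1+o(t)$. Hence both $d+td_1$ and $D(p+th)$ solve $e=d+K(\Pi e-q)+tG_ph$ up to $o(t)$. Apply Lemma 2.2. ∎

## 3. Sensitivity analysis.

Section 3.1 isolates the effect of a moving active set. Sections 3.2 and 3.3 treat general control spaces, and section 3.4 proves (1.1).

### 3.1. Outline of ideas.

Put $g_\pm(p)=\pm(D(p)-b_\pm)$. Strict complementarity means that both sets $\{g_\pm(p)=0\}$ are null. Let $\chi=\chi_p$ be the characteristic function of $\{b_-\le d\le b_+\}$. By Lemma 2.2, the linear equations

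$$
\psi=K\chi\psi+\nabla\Phi,\qquad Wh=K\chi Wh+G_ph\tag{3.1}
$$

are uniquely solvable. They are reduced forms of the dual and sensitivity problems (3.38) and (3.35) in [8]. With $\xi_h=(\chi Wh,h)$, define

$$
\ell(h)=\Phi_ph+(\chi\psi,G_ph),\qquad H(h,\hat h)=\Phi''(\xi_h,\xi_{\hat h})+\big(\chi\psi,G''(\xi_h,\xi_{\hat h})\big).
$$

These are the derivatives obtained by freezing the control on $\{\chi=0\}$. Under strict complementarity they are the expressions (3.39) and (3.40) of [8].

For real numbers $y,\hat y$ let

$$
\beta(y,\hat y)=\max(\hat y,0)-\max(y,0)-1_{\{y>0\}}(\hat y-y).
$$

This equals $|\hat y|$ if exactly one of $y,\hat y$ is positive, and zero otherwise. Set $\beta_\pm(p,\hat p)=\beta(g_\pm(p),g_\pm(\hat p))\ge0$. Since $Q=D+\max(g_-,0)-\max(g_+,0)$, we have

$$
Q(\hat p)-Q(p)=\chi_p\big(D(\hat p)-D(p)\big)+(\beta_--\beta_+)(p,\hat p).\tag{3.2}
$$

**Lemma 3.1.** *Let $p\in\mathcal N$ and $h\in\mathcal P$, and suppose that $d_1=0$ a.e. on both sets $\{g_\pm(p)=0\}$. Then $d_1=Wh$ and, as $t\downarrow0$,*

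$$
i(p+th)=i(p)+t\ell(h)+\tfrac{t^2}2H(h,h)+\big(\psi,(\beta_--\beta_+)(p,p+th)\big)+o(t^2).\tag{3.3}
$$

*Proof.* The hypothesis gives $\Pi_1d_1=\chi d_1$, so $d_1=Wh$ and $(q_1,h)=\xi_h$. Let $\delta Q$ and $\delta D$ be the increments from $p$ to $p+th$. Taylor's formula and Lemma 2.3 give

$$
\begin{aligned}
i(p+th)-i(p)&=(\nabla\Phi,\delta Q)+t\Phi_ph+\tfrac{t^2}2\Phi''(\xi_h,\xi_h)+o(t^2),\\
\delta D-K\delta Q&=tG_ph+\tfrac{t^2}2G''(\xi_h,\xi_h)+o(t^2).
\end{aligned}
$$

By (3.1) and self-adjointness,

$$
(\nabla\Phi,\delta Q)=(\psi,\delta Q-\chi\delta D)+(\chi\psi,\delta D-K\delta Q).
$$

Now insert (3.2). ∎

Under [8, Assumption 3.19] the functions $\beta_\pm$ vanish, and (3.3) is the known expansion. In general they are supported where the active set has changed. Near a regular point of $\{g_\pm=0\}$ this region is a layer of width $O(t)$, which produces the surface integral. The difficulty is to show that the critical points of $g_\pm$ contribute nothing.

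### 3.2. Expansion at the reference parameter.

Here $p=p_0$ and only Assumption 2.1 is used. Fix $h$, and put $\xi=(q_1,h)$ and $\Pi_2=\Pi_1'(d_1;\cdot)$. The map $\Pi_2$ is again a pointwise projection onto a closed convex cone. Define

$$
\rho_t=\frac2{t^2}\big(\Pi(d+td_1)-q-tq_1\big),\qquad e_t=K\Pi_2e_t+K\rho_t+G''(\xi,\xi),\qquad m_t=1+\|K\rho_t\|.
$$

These quantities involve only data at $p_0$.

**Theorem 3.2.** *As $t\downarrow0$,*

$$
\begin{aligned}
D(p_0+th)&=d+td_1+\tfrac{t^2}2e_t+o(t^2m_t),\\
i(p_0+th)&=i(p_0)+t\Phi'\xi+\tfrac{t^2}2\big[\Phi''(\xi,\xi)+(\nabla\Phi,\Pi_2e_t+\rho_t)\big]+o(t^2m_t).
\end{aligned}
$$

*The quotient $E_t=2t^{-2}(D(p_0+th)-d-td_1)$ converges in $\mathcal Q$ if and only if $K\rho_t$ does. Under strict complementarity at $p_0$, the square bracket equals $H(h,h)+(\psi,\rho_t)$.*

*Proof.* Write $Q(p_0+th)=q+tq_1+\frac{t^2}2(\rho_t+\Pi_2E_t+y_t)$, where

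$$
y_t=2t^{-2}\big[\Pi(d+td_1+\tfrac{t^2}2E_t)-\Pi(d+td_1)\big]-\Pi_2E_t .
$$

Then $|y_t|\le2|E_t|$. At each $x$ the maps $\Pi$ and $\Pi_1$ are piecewise affine. Hence $y_t(x)=0$ once $t+|tE_t(x)|$ is below a positive threshold depending on $x$.

Let $\theta_t$ be the characteristic function of $\{y_t\ne0\}$. By Lemma 2.3, $tE_t\to0$ in $\mathcal Q$. So every sequence $t\downarrow0$ has a subsequence along which $\theta_t\to0$ a.e. Multiplication by $\theta_t$ therefore tends to zero strongly, and compactness gives $\|K\theta_t\|=\|\theta_tK\|\to0$. Consequently $\|Ky_t\|+|(\nabla\Phi,y_t)|=o(\|E_t\|)$.

Taylor's formula for $G$ now yields

$$
E_t=K\Pi_2E_t+K\rho_t+G''(\xi,\xi)+o(1+\|E_t\|).\tag{3.4}
$$

By Lemma 2.2, $\|e_t\|\le Cm_t$ and $\|E_t-e_t\|=o(1+\|E_t\|)$. Thus $E_t=e_t+o(m_t)$. This is the first expansion, and Taylor's formula for $\Phi$ gives the second.

If $K\rho_t$ converges, so do $e_t$ and $E_t$. The converse follows from (3.4). Under strict complementarity $\Pi_1=\Pi_2=\chi$, and (3.1) gives

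$$
(\nabla\Phi,\chi e_t+\rho_t)=(\psi,\rho_t)+(\chi\psi,e_t-K\chi e_t-K\rho_t)=(\psi,\rho_t)+(\chi\psi,G''(\xi,\xi)).\qquad∎
$$

### 3.3. Differences of convex functions.

For a positive $w\in\mathcal Q$, let $\mathcal Q_w$ be the space of functions $v$ with finite norm $\|v/w\|_{L^\infty}$.

**Assumption 3.3.** For some positive $w\in\mathcal Q$, the map $p\mapsto K_p$ takes values in $\mathcal L(\mathcal Q,\mathcal Q_w)$ and is continuous at $p_0$, the operator $K_{p_0}:\mathcal Q\to\mathcal Q_w$ is compact, and $\nabla_q\Phi(Q(p),p)$ is bounded in $\mathcal Q_w$ near $p_0$.

**Theorem 3.4.** *Let $\mathcal P$ be a Hilbert space and let Assumption 3.3 hold. Then, on a ball about $p_0$, the function $i$ is a difference of two Lipschitz convex functions. Moreover, there is a Lipschitz convex function $\Theta$ such that, whenever $p\pm h$ lie in this ball,*

$$
\|D(p+h)-2D(p)+D(p-h)\|\le\Theta(p+h)-2\Theta(p)+\Theta(p-h).\tag{3.5}
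$$

*Proof. Step 1: a basic estimate.* Write $|v|_1=(w,|v|)$. Self-adjointness and Assumption 3.3 give $\|K_pv\|\le C|v|_1$. For a finite convex combination $p=\sum t_kp_k$ of points of $\mathcal N$ and a map $\varphi$, put $\Delta\varphi=\sum t_k\varphi(p_k)-\varphi(p)$. Define

$$
\delta=\sum t_k\|p_k-p\|^2=\Delta\|\cdot\|^2,\qquad R=\sum t_k(\beta_-+\beta_+)(p,p_k)\ge0,\qquad\Lambda=|R|_1+\delta .
$$

Let $M=\max(g_-,0)+\max(g_+,0)$ and $s_p=1_{\{g_+(p)>0\}}-1_{\{g_-(p)>0\}}$. The definition of $\beta$, equation (3.2) and Taylor's formula give

$$
R=\Delta M-s_p\Delta D,\qquad|\Delta Q-\chi\Delta D|\le R,\qquad\|\Delta D-K\Delta Q\|+|\Delta i-(\nabla\Phi,\Delta Q)|\le C\delta .
$$

Hence $\|\Delta D-K\chi\Delta D\|\le C\Lambda$. By Lemma 2.2, $\|\Delta D\|\le C\Lambda$, and therefore

$$
\|\Delta D\|+|\Delta Q|_1+|\Delta i|\le C_0\Lambda.\tag{3.6}
$$

The constant $C_0$ remains valid when $\mathcal N$ is shrunk.

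*Step 2: finitely many comparison functions.* The set $\{K_{p_0}(ws):|s|\le1\}$ is totally bounded in $\mathcal Q_w$. After shrinking $\mathcal N$, we thus find functions $s^1,\dots,s^N$ with $|s^j|\le1$ such that $\mathcal N$ is covered by the sets

$$
\mathcal N_j=\big\{p\in\mathcal N:\ |K_p(w(s_p-s^j))|\le w/(2C_0)\big\}.
$$

If the barycenter $p$ lies in $\mathcal N_j$, then

$$
|(w(s_p-s^j),\Delta D)|\le\frac{|\Delta Q|_1}{2C_0}+C_1\delta\le\frac\Lambda2+C_1\delta .
$$

The Lipschitz functions $F_j(p)=2(w,M(p)-s^jD(p))+2(C_1+1)\|p\|^2$ satisfy

$$
\Delta F_j=2\Lambda+2C_1\delta+2(w(s_p-s^j),\Delta D).
$$

It follows that

$$
\Delta F_j\ge\Lambda\ \text{ if }p\in\mathcal N_j,\qquad|\Delta F_j|\le C\Lambda\ \text{ for all }p\in\mathcal N.\tag{3.7}
$$

*Step 3: mixing.* Let $\varphi$ be a real Lipschitz function with $|\Delta\varphi|\le\Lambda$ for all convex combinations. By (3.7), the functions $\frac12(F_j\pm\varphi)$ agree on $\mathcal N_j$ with their convex envelopes $\varphi_j^\pm$ over $\mathcal N$. These envelopes are bounded, hence Lipschitz on the ball of half the radius. On that ball $\varphi$ is a continuous selection of the functions $\varphi_j=\varphi_j^+-\varphi_j^-$.

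We now follow the mixing argument of [11]. Put $\Sigma_j=\varphi_j^++\varphi_j^-$ and

$$
F=\sum_j\Sigma_j+\sum_{j,k}\big(|\varphi_j-\varphi_k|+\Sigma_j+\Sigma_k\big).
$$

Each term of the double sum equals $2\max(\varphi_j^++\varphi_k^-,\varphi_k^++\varphi_j^-)$, so $F$ is convex and Lipschitz.

Fix $p$. For small $h$, continuity provides $j,k$ such that $\varphi=\varphi_j$ at $p$ and $p+h$, and $\varphi=\varphi_k$ at $p$ and $p-h$. For the midpoint combination of $p\pm h$,

$$
|\Delta\varphi|\le|\Delta\varphi_j|+\tfrac12|\varphi_j-\varphi_k|(p-h)\le\Delta\Sigma_j+\Delta|\varphi_j-\varphi_k|\le\Delta F .
$$

A continuous function is convex if, at each point, its midpoint differences are nonnegative for all small increments. Thus $\varphi=(F+\varphi)-F$ is a difference of Lipschitz convex functions.

By (3.6) and (3.7), this applies after scaling to $i$ and to each $F_j$. Write $F_j=F_j^+-F_j^-$ with Lipschitz convex $F_j^\pm$. For $p\in\mathcal N_j$ we get $\|\Delta D\|\le C_0\Delta F_j\le C_0\Delta F_j^+$. Hence (3.5) holds with $\Theta=C_0\sum_jF_j^+$. ∎

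### 3.4. The Hessian formula.

The following is assumed in the rest of section 3.

**Assumption 3.5.** The set $\omega\subset\mathbb R^n$ is a bounded Lipschitz domain, and $b_\pm\in C^1(\bar\omega)$. Near $(q_0,p_0)$, the map $G$ is continuously differentiable with values in $C^1(\bar\omega)$. The map $p\mapsto\nabla_q\Phi(Q(p),p)$ is continuous into $C(\bar\omega)$.

Then Assumption 3.3 holds with $w=1$. The map $D$ is Lipschitz and directionally differentiable into $C^1(\bar\omega)$. By (3.1), $\psi\in C(\bar\omega)$ and $Wh\in C^1(\bar\omega)$.

For $g\in C^1(\bar\omega)$, let $\sigma(g)$ be the measure $|\nabla g|^{-1}\mathcal H^{n-1}$ on $\{x\in\omega:g=0,\ \nabla g\ne0\}$. It may be infinite. Whenever the integrals exist, put

$$
A_p(h,\hat h)=H(h,\hat h)+\int\psi\,Wh\,W\hat h\,d\sigma(g_-(p))-\int\psi\,Wh\,W\hat h\,d\sigma(g_+(p)).\tag{3.8}
$$

We begin with the regular part of a level set; compare [12].

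**Lemma 3.6.** *Let $g\in C^1(\bar\omega)$ and $\varphi\in C(\bar\omega)$, with $\nabla g\ne0$ on $\operatorname{supp}\varphi$.*

(a) *Let $v_t\to v$ in $C(\bar\omega)$ as $t\downarrow0$, where $v=0$ holds $\mathcal H^{n-1}$-a.e. on $\{g=0\}\cap\partial\omega$. Then*

$$
\frac2{t^2}\int_\omega\varphi\,\beta(g,g+tv_t)\,dx\to\int\varphi v^2\,d\sigma(g).
$$

(b) *If $g_k\to g$ in $C^1(\bar\omega)$ and $\mathcal H^{n-1}(\{g=0\}\cap\partial\omega)=0$, then $\int\varphi\,d\sigma(g_k)\to\int\varphi\,d\sigma(g)$.*

*Proof.* Extend $g$ and $g_k$ to $\mathbb R^n$ by a bounded linear $C^1$ extension operator [12, Theorem 2.7]. Compact sets on which $g\ne0$ eventually contribute nothing. By a partition of unity, we may work in a box where, say, $|\partial_ng|$ is bounded below and $\{g=0\}$ is a graph over $x'=(x_1,\dots,x_{n-1})$. On this graph $d\sigma(g)=1_\omega|\partial_ng|^{-1}dx'$.

In the variables $x'$ and $\eta=g(x)/t$, the left side in (a) becomes

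$$
2\iint1_\omega\,\varphi\,|\partial_ng|^{-1}\beta(\eta,\eta+v_t)\,d\eta\,dx'.
$$

The integrand is bounded by $C|v_t|$ and vanishes for $|\eta|>\|v_t\|_\infty$. The factor $1_\omega$ is eventually constant unless the graph point over $x'$ lies on $\partial\omega$. For almost every such $x'$ we have $v=0$ at that point. Dominated convergence and $\int\beta(\eta,\eta+v)\,d\eta=v^2/2$ prove (a).

In (b), the sets $\{g_k=0\}$ are graphs converging uniformly to $\{g=0\}$, and dominated convergence in $x'$ applies again. ∎

For the main result we require, in addition,

$$
\dim\mathcal P<\infty,\qquad g_\pm:\mathcal N\to C^{n-1}(\bar\omega)\ \text{Lipschitz},\qquad g_\pm(p)\in C^n(\omega)\ \text{ for all }p\in\mathcal N.\tag{3.9}
$$

We take $\mathcal N$ so small that Theorem 3.4 applies on it.

In the next two lemmas, $\{\bar p+\tau h:\tau\in T\}$ is a compact segment in $\mathcal N$, and $g_\pm(x,\tau)=g_\pm(\bar p+\tau h)(x)$. We write $g$ for either function and $\nabla$ for the gradient in $x$. A Lipschitz curve in $\mathcal Q$ is differentiable almost everywhere. Applying this to $Q$, we see that $\dot g=\partial_\tau g$ exists in $C^1(\bar\omega)$ for $\tau$ outside a null set $N_0$.

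**Lemma 3.7.** *Assume (3.9). There are null sets $\omega_0\subset\omega$ and $N\supset N_0$ such that, for $x\in\omega\setminus\omega_0$ and $\tau\in T\setminus N$,*

$$
g(x,\tau)=0\ \text{ and }\ \nabla g(x,\tau)=0\quad\Longrightarrow\quad\dot g(x,\tau)=0 .
$$

*Proof.* Put $N_0$ and the endpoints of $T$ into $N$. Every remaining pair that violates the implication lies in one of the countably many relatively closed sets

$$
\big\{(x,\tau)\in\omega\times T':\ g(x,\tau)=0,\ \nabla g(x,\tau)=0,\ |g(x,\tau')|\ge|\tau'-\tau|/k\ \ \forall\tau'\in T'\big\}.
$$

Here $k\in\mathbb N$, and $T'\subset T$ is a closed interval with rational endpoints. Each such set is the graph of a function $\theta$ on a measurable set $X_1\subset\omega$. For $x,\hat x\in X_1$ and $\hat x\to x$,

$$
|\theta(\hat x)-\theta(x)|\le k\,|g(\hat x,\theta(x))|=o(|\hat x-x|).\tag{3.10}
$$

Let $X_{j+1}$ consist of those points of $X_j$ that are density points of $X_j$. We claim that $\nabla^jg(x,\theta(x))=0$ on $X_j$ for $1\le j\le n$. This holds for $j=1$. Suppose it holds for some $j<n$, and let $x\in X_{j+1}$. For $\hat x\in X_j$, (3.9) and (3.10) give

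$$
0=\nabla^jg(\hat x,\theta(\hat x))=\nabla^jg(\hat x,\theta(x))+o(|\hat x-x|)=\nabla^{j+1}g(x,\theta(x))(\hat x-x)+o(|\hat x-x|).
$$

Since $x$ is a density point, $\nabla^{j+1}g(x,\theta(x))=0$. This proves the claim.

For $x\in X_n$, Taylor's formula now improves (3.10) to $o(|\hat x-x|^n)$. Fix $\varepsilon>0$. Let $X^{(m)}$ be the set of $x\in X_n$ such that $|\theta(\hat x)-\theta(x)|\le\varepsilon|\hat x-x|^n$ for all $\hat x\in X_n$ within distance $1/m$. Covering $\omega$ by a grid of small cubes shows that $\theta(X^{(m)})$ has outer measure at most $C\varepsilon$, with $C$ independent of $m$ and $\varepsilon$. The sets $X^{(m)}$ increase to $X_n$, so $\theta(X_n)$ is null.

Put $\theta(X_n)$ into $N$ and the null set $X_1\setminus X_n$ into $\omega_0$. ∎

The next lemma shows that, for almost every $\tau$, the functions $\beta_\pm$ do not concentrate near critical points.

**Lemma 3.8.** *Assume (3.9). With $t$ running through $1/k$, $k\in\mathbb N$, put*

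$$
\vartheta_\lambda(\tau)=\liminf_{t\downarrow0}\frac1{t^2}\sum_\pm\int_{\{|\nabla g_\pm(\cdot,\tau)|\le\lambda\}}\beta\big(g_\pm(x,\tau),g_\pm(x,\tau+t)\big)\,dx .
$$

*Then $\vartheta_\lambda(\tau)\to0$ as $\lambda\downarrow0$, for almost every $\tau\in T$.*

*Proof.* Integrating (3.5) along the segment and using that $\Theta$ is Lipschitz, we obtain

$$
\int_\omega\int_T|g(x,\tau+t)-2g(x,\tau)+g(x,\tau-t)|\,d\tau\,dx\le Ct^2 .
$$

By Fatou's lemma, for almost every $x$ the function $y=g(x,\cdot)$ has as its second derivative a finite measure on $\operatorname{int}T$. Its total variation is at most $V(x)$, for some $V\in L^1(\omega)$.

Fix such an $x\notin\omega_0$. Let $Z$ be the zero set of $y$ in $\operatorname{int}T$, let $y'_+$ be the right derivative, and define the measure

$$
\nu=|y''|+\sum_{s\in Z}|y'_+(s)|\,\delta_s .
$$

Between two zeros $s<\hat s$ the function $y'$ has mean zero, so $|y'_+(s)|\le|y''|((s,\hat s))$. Summing over any finite ordered set of zeros shows that $\nu$ has mass at most $2V(x)+C$.

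If $\beta(y(\tau),y(\tau+t))\ne0$, then $[\tau,\tau+t)$ contains a zero of $y$. Integrating $y'$ from that zero gives

$$
\beta(y(\tau),y(\tau+t))=|y(\tau+t)|\le t\,\nu([\tau,\tau+t]).
$$

For compact $Y\subset\operatorname{int}T$ and $t<\operatorname{dist}(Y,\partial T)$, Fubini's theorem therefore yields

$$
\frac1{t^2}\int_Y\beta(y(\tau),y(\tau+t))\,d\tau\le\nu\big(\{s:\operatorname{dist}(s,Y)\le t,\ \operatorname{dist}(s,Z)\le t\}\big).\tag{3.11}
$$

The right side tends to $\nu(Y\cap Z)$ as $t\downarrow0$.

Let $E\subset T\setminus N$ be compact, with $N$ chosen for both signs. Put $Y_\lambda=\{\tau\in E:|\nabla g(x,\tau)|\le\lambda\}$. Denote by $L_\lambda(x)$ the upper limit of the left side of (3.11) for $Y=Y_\lambda$. Then

$$
\limsup_{\lambda\downarrow0}L_\lambda(x)\le\nu(Y_0\cap Z).
$$

By Lemma 3.7, both one-sided limits of $y'$ vanish at every point of $Y_0\cap Z$. The sum in the definition of $\nu$ thus gives this set no mass. Neither does $|y''|$, by the coarea formula for the BV function $y'$ [6]: for $c\ne0$, no point of $Y_0\cap Z$ lies on the boundary of $\{y'_+>c\}$. Hence $L_\lambda(x)\to0$.

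The left side of (3.11) is dominated by $2V(x)+C$. Fatou's lemma in $\tau$, Fubini's theorem and the reverse Fatou lemma in $x$ give

$$
\int_E\vartheta_\lambda\,d\tau\le\sum_\pm\int_\omega L^\pm_\lambda\,dx\to0\qquad(\lambda\downarrow0).
$$

Since $\vartheta_\lambda$ is monotone in $\lambda$ and $E$ was arbitrary, the lemma follows. ∎

We can now prove the main result.

**Theorem 3.9.** *Let Assumptions 2.1 and 3.5 and condition (3.9) hold. Then, for almost every $p$ in a neighborhood of $p_0$, the integrals in (3.8) converge absolutely and*

$$
i(p+h)=i(p)+\ell(h)+\tfrac12A_p(h,h)+o(\|h\|^2)\qquad(h\to0).
$$

*Proof.* By Alexandrov's theorem [6], a convex function on a finite-dimensional space has a second order Taylor expansion almost everywhere. By Theorem 3.4, so does $i$. Call the coefficients $i'(p)$ and $i''(p)$.

It suffices to show, for each fixed $h$ and almost every $p$, that

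$$
Wh\in L^2(\sigma(g_\pm(p))),\qquad i'(p)h=\ell(h),\qquad i''(p)(h,h)=A_p(h,h).
$$

Indeed, we may then let $h$ run through a basis and its pairwise sums. All these quantities are measurable in $p$. By Fubini's theorem, we may argue at almost every point $p=\bar p+\tau h$ of a segment.

For each $x\in\bar\omega$, the zeros of $g(x,\cdot)$ with $\dot g\ne0$ are isolated, hence countable. Apply Fubini's theorem on $\omega\times T$ and on $\partial\omega\times T$. For almost every $\tau$, the function $\dot g(\cdot,\tau)=\pm d_1$ then vanishes a.e. on $\{g(\cdot,\tau)=0\}$. It also vanishes $\mathcal H^{n-1}$-a.e. on the part of this set in $\partial\omega$.

Fix such a $\tau$ for which, in addition, $\vartheta_\lambda=\vartheta_\lambda(\tau)\to0$ and the Taylor expansion exists. Lemma 3.1 applies. So does Lemma 3.6(a), with $v_t=(g(\cdot,\tau+t)-g(\cdot,\tau))/t\to\pm Wh$.

Choose a continuous nondecreasing function $\zeta$ with $\zeta=0$ on $[0,\frac12]$ and $\zeta=1$ on $[1,\infty)$. Put $\zeta_\lambda=\zeta(|\nabla g|/\lambda)$. For $\lambda'<\lambda$, Lemma 3.6(a) gives

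$$
\int(\zeta_{\lambda'}-\zeta_\lambda)(Wh)^2\,d\sigma(g)\le2\vartheta_\lambda .
$$

Letting $\lambda'\downarrow0$ yields

$$
\int(1-\zeta_\lambda)(Wh)^2\,d\sigma(g)\le2\vartheta_\lambda.\tag{3.12}
$$

Since $\int\zeta_\lambda\,d\sigma(g)<\infty$, it follows that $Wh\in L^2(\sigma(g))$.

For each sign, split $\psi=\zeta_\lambda\psi+(1-\zeta_\lambda)\psi$ in the term $(\psi,\beta_\pm)$ of (3.3). Lemma 3.6(a) gives the limit of the first part. Along a sequence $t\downarrow0$ realizing $\vartheta_\lambda$, the second part is at most $t^2\|\psi\|_\infty(\vartheta_\lambda+o(1))$ in modulus. Together with (3.12), this gives along that sequence

$$
\limsup\Big|\frac2{t^2}\big(i(p+th)-i(p)-t\ell(h)\big)-A_p(h,h)\Big|\le C\|\psi\|_\infty\vartheta_\lambda .
$$

Hence $i'(p)h=\ell(h)$ and $|i''(p)(h,h)-A_p(h,h)|\le C\|\psi\|_\infty\vartheta_\lambda$. Let $\lambda\downarrow0$. ∎

The exceptional null set disappears under a geometric condition. Here $\mathcal P$ is any normed space, and (3.9) is not needed.

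**Theorem 3.10.** *Let Assumptions 2.1 and 3.5 hold, and let $\mathcal H^{n-1}(\{g_\pm(p)=0\}\cap\partial\omega)=0$ for $p$ near $p_0$. Suppose that each of $g=g_\pm$ satisfies one of the following conditions.*

(a) *$g(p_0)$ and $\nabla g(p_0)$ have no common zero in $\bar\omega$.*

(b) *$g:\mathcal N\to C^2(\bar\omega)$ is continuous, all common zeros of $g(p_0)$ and $\nabla g(p_0)$ lie in $\omega$, and $\nabla^2g(p_0)$ has rank at least three at each of them.*

*Then $i$ is twice continuously Fréchet differentiable near $p_0$, with $i'(p)=\ell$ and $i''(p)=A_p$.*

*Proof. Step 1: a volume estimate.* We claim that, for $p$ near $p_0$ and small $\varepsilon,\lambda>0$,

$$
\big|\{|g(p)|\le\varepsilon,\ |\nabla g(p)|\le\lambda\}\big|\le C\varepsilon\lambda.\tag{3.13}
$$

Away from the common zeros this set is empty. By compactness, it suffices to consider a small cube about a common zero in case (b).

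After a rotation, write $x=(y,y')\in\mathbb R^3\times\mathbb R^{n-3}$, with $\nabla_y^2g(p_0)$ invertible at the center. On the cube, $y\mapsto\nabla_yg(p)$ is bi-Lipschitz, uniformly in $y'$ and in $p$ near $p_0$.

Fix $y'$. The set $\{r/2<|\nabla_yg|\le r\}$ has diameter at most $Cr$. It is therefore covered by a bounded number of balls of radius $cr$, on each of which (within the cube) some $|\partial_{y_j}g|$ is at least $r/8$. Integrating first in $y_j$, we see that its intersection with $\{|g|\le\varepsilon\}$ has measure at most $Cr^2\varepsilon/r$. Moreover, $\nabla_yg$ has at most one zero. Summing over $r=2^{-k}\lambda$, $k\ge0$, and integrating in $y'$ proves (3.13).

*Step 2: the expansion.* By (3.13), the critical part of $\{g(p)=0\}$ is null. The regular part is a $C^1$ hypersurface and is null as well. So Lemma 3.1 applies for all $h$.

We have $\beta(g,g+tv_t)\le Ct\,1_{\{|g|\le Ct\}}$. By (3.13), the set $\{|\nabla g|\le\lambda\}$ contributes at most $C\lambda$ to $t^{-2}\int\beta(g,g+tv_t)\,dx$. Taking $v_t=1$ in Lemma 3.6(a), we also find $\sigma(g(p))(\{|\nabla g(p)|<\lambda\})\le C\lambda$, uniformly in $p$.

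These two bounds allow us to remove the cutoff $\zeta_\lambda$ in both parts of Lemma 3.6. Thus the measures $\sigma(g(p))$ are finite and depend weak-$*$ continuously on $p$. Moreover, for all $p$ near $p_0$ and all $h$,

$$
i(p+th)=i(p)+t\ell(h)+\tfrac{t^2}2A_p(h,h)+o(t^2)\qquad(t\to0).
$$

*Step 3: continuity.* Since the zero sets are null, $p\mapsto\chi_p$ is continuous into $L^2(\omega)$. Hence $K_p\chi_p$ is norm continuous as an operator from $C(\bar\omega)$ to $C^1(\bar\omega)$. By Lemma 2.2, $\mathrm{id}-K_p\chi_p$ is invertible on each of these two spaces. Therefore $\psi\in C(\bar\omega)$ and $W\in\mathcal L(\mathcal P,C^1(\bar\omega))$ depend continuously on $p$.

For fixed $p$, the products $\psi\,Wh\,W\hat h$ with $\|h\|,\|\hat h\|\le1$ form a relatively compact subset of $C(\bar\omega)$. Weak-$*$ convergence of measures is uniform on such sets. So $\ell$ and $A_p$ are norm continuous in $p$. In particular, $i$ is $C^1$.

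By Schwarz's theorem, a continuous function of one variable whose second symmetric derivative exists everywhere and is continuous is $C^2$. Thus $\partial_h^2i(p)=A_p(h,h)$ along every line. By polarization, $A$ is the distributional Hessian of $i$ on every finite-dimensional affine subspace. Since $A$ is continuous,

$$
i'(p+h)\hat h-i'(p)\hat h=\int_0^1A_{p+th}(h,\hat h)\,dt,
$$

and the assertion follows. ∎

At any parameter covered by Theorem 3.9 or 3.10, the derivatives can be evaluated as follows.

**Algorithm 3.1.**

1. Solve the first equation in (3.1) for $\psi$, and evaluate the gradient $\ell$.
2. Solve the second equation in (3.1) for each direction $h$ of interest.
3. Evaluate $H$ as in [8], with inactive set $\{\chi=1\}$.
4. Add the surface integrals in (3.8).

The gradient takes one linear-quadratic solve and the full Hessian takes $1+\dim\mathcal P$, exactly as for fixed active sets.

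## 4. Examples.

### 4.1. Example 1.

Let $\omega=\Omega\subset\mathbb R^n$, $n\le3$, be a smooth bounded domain, and let $\dim\mathcal P<\infty$. Consider

$$
-\Delta u+\kappa(u)=q,\quad u|_{\partial\Omega}=0,\qquad J=\tfrac12\|u-u_d(p)\|^2,\qquad I=\int_\Omega\big(\iota(x,u)+\eta(x)q\big)\,dx .
$$

Let $\kappa,\iota,\eta,\bar q,b_\pm$ be smooth with $\kappa'\ge0$, and let $u_d:\mathcal P\to C^{1,1/4}(\bar\Omega)$ be affine.

The solution operator is smooth from $L^2(\Omega)$ into $H^2(\Omega)\subset C^{0,1/4}(\bar\Omega)$. We have $G=\bar q-z/\alpha$, where

$$
-\Delta z+\kappa'(u)z=u-u_d(p),\qquad z|_{\partial\Omega}=0 .
$$

By Schauder theory, $G$ is smooth into $C^{2,1/4}(\bar\Omega)$. Feasible controls are bounded, so their states lie in $C^{1,1/4}(\bar\Omega)$, and hence $D(p)\in C^3(\bar\Omega)$. Finally, $\nabla\Phi=\eta+S'(q)^*\iota_u$ depends continuously on $q$ with values in $C(\bar\Omega)$.

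Thus Theorems 3.4 and 3.9 apply near every stationary point with a coercive reduced Hessian. If $\kappa=0$, then $K\le0$ and coercivity is automatic. In that case (1.1) holds for almost every $p\in\mathcal P$, with no assumption on the solutions.

### 4.2. Example 2.

Let $\mathcal V=H^1(\omega)$, $c\in\mathcal V$ and $p\in\mathbb R$. Consider

$$
(u,\phi)_{H^1}=(q,\phi)\ \ \forall\phi\in\mathcal V,\qquad J=-(u,c+p)_{H^1},\qquad I=(\eta,q),
$$

with $\alpha=1$, $\bar q=b_-=0$, and a large constant $b_+$. Then $G=c+p$, $K=0$, $\psi=\eta$ and $H=0$. For bounded $c$ and $|p|<1$,

$$
i(p)=\int_\omega\eta\,\max(c+p,0)\,dx .
$$

Hence the distribution $i''$ is the image of the measure $\eta\,dx$ under $-c$. In (a)–(c) we take $\omega=(-1,1)^n$ and $\eta=1$.

(a) Let $n=1$ and $c=x$. This gives the control used in [8] to motivate the assumption of fixed active sets. Here $i(p)=(1+p)^2/2$. The Hessian exists and comes entirely from the new term.

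(b) Let $n=2$ and $c=x_1x_2$. Then $i''(p)=2\log(1/|p|)$, and there is no second order expansion at $p=0$. So the exceptional set in Theorem 3.9 can be nonempty for smooth data, and rank three cannot be replaced by rank two in Theorem 3.10.

(c) Let $n=3$ and $c=-|x|^2$. An inactive region is born at $p=0$, and $i''(p)=2\pi\max(p,0)^{1/2}$. Theorem 3.10 applies, but $i$ is not $C^3$.

(d) Let $\nu$ be any finite signed measure on $(-1,1)$, and put $\mu=|\nu|+dx$. Let $\omega=(0,\mu((-1,1)))$, and let $-c$ be the quantile function of $\mu$, which is Lipschitz. Take $\eta=(d\nu/d\mu)\circ(-c)$. Then Assumption 3.3 holds with $w=1$, and $i''=\nu$. After adding an affine function of $p$ to $I$, every difference of Lipschitz convex functions on $(-1,1)$ arises in this way. For one parameter, the regularity in Theorem 3.4 is therefore optimal.

## 5. Conclusion.

For sufficiently regular data and finitely many parameters, the dual approach of [8] gives the gradient of the quantity of interest at almost every nearby parameter. With one added surface term it also gives the Hessian. Neither strict complementarity nor any stability or regularity of the active sets has to be assumed. Under the hypotheses of Theorem 3.10 the formula holds at every nearby parameter, even across changes of topology in dimension three and higher.

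The surface formula is proved for controls on a domain in $\mathbb R^n$, and it uses smoothing properties that [8] does not require. In the full abstract setting of [8], the expansion in Theorem 3.2 takes its place.
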